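# Search for an Extremum of a Bimodal Function of Unknown Period

Claude

*Autonomous unpublished manuscript*

**Abstract.** Veroy determined how many evaluations are needed to locate an extremum of a periodic bimodal function in an interval of length $t$ when the period $P$ is known. This paper removes the assumption that $P$ is known. Strategies are deterministic and evaluations are exact. If only a bound $P\le B$ is given, then $n\ge3$ evaluations suffice if and only if $B<tF_n$, where $F_n$ is the $n$th Fibonacci number. This is the same condition as for the known period $B$. If it is known only that $P\ge t$, then $\log_\varphi(P/t)+(\log\log(P/t))^{1+o(1)}$ evaluations are sufficient and, in the worst case, necessary, where $\varphi$ is the golden ratio. If $P\ge t$ must also be determined to within $\tau\le t$, the worst-case cost is $\log_\varphi(P/t)+(1+o(1))L/\ln L$ as $L=\ln(P/\tau)\to\infty$.

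## Introduction

Kiefer (1953) proved that Fibonacci search is minimax for a unimodal function on a given interval. Veroy (1986) solved the corresponding problem for a periodic bimodal function: by his Main Theorem, $n$ evaluations handle periods up to $tF_n$. Discrete versions were treated by Veroy (1988, 1989). In these papers the period is part of the input.

Search without a known range was studied by Bentley and Yao (1976) for ordered tables and by Goldstein and Reingold (1993) for unimodal functions. There, a rise observed at a distant point shows that the target has not been passed. For a periodic function it does not, since many periods may have been skipped. The customary alternative, bracketing with steps that grow by a fixed ratio, adds a cost proportional to $\log(P/t)$. Estimation of a period from given samples has been studied, for example by Hall, Reimann, and Rice (2000) and Ansmann (2015). We know of no earlier minimax result for the search problem with unknown period.

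**Definition 1.** A function $h:\mathbb R\to\mathbb R$ belongs to $H(P)$ if $h(x+P)=h(x)$ for all $x$ and there are $r<s<r+P$ such that $h$ strictly increases on $[r,s]$ and strictly decreases on $[s,r+P]$. These two intervals and their translates by multiples of $P$ are the *branches* of $h$. Continuity is not assumed.

**Definition 2.** A *strategy* deterministically chooses real points, one at a time, and receives the exact value of $h$ at each. It *locates a maximizer* if it stops and outputs a closed interval of length at most $t$ containing a maximizer of $h$.

Minimizers are located by passing to $-h$. Only evaluations are counted. We write $F_1=F_2=1$, $F_{n+1}=F_n+F_{n-1}$, $\varphi=(1+\sqrt5)/2$, and
$$\Lambda(M)=\log_2\log_2(M+16).$$
All implied constants are absolute.

We strengthen Veroy's theorem in three steps.

1. Its exact bound remains valid when the period is replaced by an upper bound on the period.
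2. If only $P\ge t$ is known, the cost exceeds $\log_\varphi(P/t)$ by $O(\Lambda\log^3\Lambda)$, where $\Lambda=\Lambda(P/t)$. An excess of $\Lambda-O(1)$ is unavoidable in the worst case.
3. If the period $P\ge t$ is also wanted, to accuracy $\tau\le t$, we determine the additional cost asymptotically, including its constant.

The algorithms come first and the lower bounds next. The Main Theorem in the last section collects the results.

## Brackets

**Lemma 1.** *Let $h\in H(P)$.*

*(a) If $a<c<b$ and $h(c)\ge\max(h(a),h(b))$, then $(a,b)$ contains a maximizer.*

*(b) If $0<3\eta<P$ and $h(x)<h(x+\eta)<h(x+2\eta)<h(x+3\eta)$, then $h$ strictly increases on $[x+\eta,x+2\eta]$.*

*Proof.* (a) Otherwise $[a,b]$ lies between consecutive maximizers. There $h$ strictly decreases and then strictly increases, so $h(c)<\max(h(a),h(b))$.

(b) Apply (a) to $h$ at $x+2\eta,\ x+3\eta,\ x+P$, and to $-h$ at $x+3\eta-P,\ x,\ x+\eta$. This gives a maximizer in $(x+2\eta,x+P)$ and a minimizer in $(x+3\eta-P,x+\eta)$. By periodicity, $[x+\eta,x+2\eta]$ contains no extremum. So $h$ is monotone there, and hence increasing. ∎

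## Search with an Upper Bound on the Period

**Given:** $n\ge3$, $t$, and $B<tF_n$, with $P\le B$.

**A0.** Put $\delta=B/F_n$ and choose $0<\varepsilon<\min(\delta,t-\delta)$.

**A1.** Evaluate $h$ at $0$ and at $c=F_{n-2}\delta$. If $h(0)>h(c)$, replace $h(x)$ by $h(F_{n-2}\delta-x)$, and undo this reflection in the output. Put $a=0$ and $b=B$.

**A2.** Repeat the following $n-3$ times. Evaluate $h$ at $x=a+b-c$. The new $c$ is $x$ if $h(x)>h(c)$, and is the old $c$ otherwise. The new $a,b$ are its two neighbors among the four points $a,c,x,b$.

**A3.** Evaluate $h$ at $c+\varepsilon$. If $h(c+\varepsilon)\le h(c)$, output $[a,c+\varepsilon]$. Otherwise output $[b-t,b]$.

This is a Fibonacci search whose right endpoint $B$ is never evaluated. When $P=B$, periodicity supplies the missing value. When $P<B$ it does not, and we use the Fibonacci recurrence to rule out misleading observations.

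**Theorem 1.** *Algorithm A makes $n$ evaluations and locates a maximizer of every $h\in H(P)$ with $0<P\le B$.*

*Proof.* The triple $(a,c,b)$ passes through states $j=n,n-1,\dots,3$. In state $j$ its two gaps have lengths $F_{j-1}\delta$ and $F_{j-2}\delta$, in some order. At all times $h(a)\le h(c)$, and either $b=B$ or $h(b)\le h(c)$. In A3 both gaps equal $\delta$. By Lemma 1(a), the first output is correct, and so is the second if $b\ne B$.

Suppose that the second output is used with $b=B$. Then every step of A2 found a larger value to the right of $c$. Put $g(x)=h(B-x)$ and $x_j=F_j\delta$. The observations give
$$g(\delta-\varepsilon)>g(x_2)\ge g(x_3)\ge\dots\ge g(x_n).$$
Assume that $g$ has no maximizer in $[0,t]$. Then $P>t$, and Lemma 1(a) gives
$$g(y)>g(x_2)\qquad(0\le y\le\delta-\varepsilon).\tag{1}$$
Since $x_2<P\le x_n$, there is $j$ with $2\le j<n$ and $x_j<P\le x_{j+1}$. Put $y=x_{j+1}-P$. The Fibonacci recurrence gives $0\le y<x_{j-1}$, and periodicity gives $g(y)\le g(x_j)$.

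If $j=2$, then $y<2\delta-t<\delta-\varepsilon$, contrary to (1).

If $j\ge3$, Lemma 1(a) applied to $y<x_{j-1}<x_j$ gives a maximizer of $g$ in $(y,x_j)$. By (1), $g(P)=g(0)>g(x_j)\ge g(y)$, and in particular $y>0$. The triple $x_j<P<y+P$ therefore gives a second maximizer in $(x_j,y+P)$. Two maximizers cannot lie in an open interval of length $P$. ∎

## Comparing Residues

Now suppose that no upper bound on $P$ is available. In this section and the next, $h\in H(P)$ is known to increase strictly on $[-\eta,0]$, for a given $\eta>0$. Let $\sigma$ be its least nonnegative maximizer and $r$ the next minimizer. Then
$$0\le\sigma<r\le P-\eta.$$
Our aim is to estimate $\sigma$ up to a constant factor with very few evaluations.

**Definition 3.** Let $\rho(z)\in(0,P]$ be the residue of $z$ modulo $P$. The point $z$ is *good* if $h(0)<h(z)<h(z+\eta)$.

**Lemma 2.** *If $z$ is good, then $\rho(z)<\sigma$. If $\rho(z)\le\sigma-\eta$, then $z$ is good. If $z'$ is good and $\rho(z)<\rho(z')$, then $z$ is good.*

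*Proof.* We may take $z,z'\in(0,P]$. On $[r,P]$ we have $h\le h(0)$, so no point there is good. If $\sigma\le z<r$, then either $z+\eta\le r$ and $h(z+\eta)<h(z)$, or $z+\eta\in[r,P]$ and $h(z+\eta)\le h(0)$. This proves the first assertion. The second is immediate.

For the third, $z'+\eta<P$ and $h(z'+\eta)>h(0)$, so $z'+\eta<r$. On $[0,r]$ the function strictly rises and then strictly falls. Hence
$$h(z+\eta)>\min\bigl(h(z),h(z'+\eta)\bigr)=h(z)>h(0).\qquad∎$$

Thus $\Gamma=\{\rho(z)/P: z\text{ good}\}$ is an initial segment of $(0,1)$. If $\eta$ is not good, then $\sigma<2\eta$, which is all we need. Assume from now on that $\eta$ is good.

For an integer $u$, called an *index*, put $z_u=2^u\eta$ and $\theta_u=\rho(z_u)/P$. For $j\ge0$,
$$\theta_{u+j}\le2^j\theta_u,\quad\text{with equality if }2^j\theta_u\le1.\tag{2}$$
Let $p$ be the least index with $z_p/P\notin\Gamma$; here no residue is taken. Then $p\ge1$, and $\theta_u=z_u/P$ for $u<p$. Lemma 2 gives
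$$z_{p-1}<\sigma<z_p+\eta.\tag{3}$$
It therefore suffices to find $p$.

Call $u$ good if $z_u$ is good. A *probe* of $u$ consists of evaluating $h$ at $z_u$ and $z_u+\eta$. The value $h(0)$ is obtained once, at the start.

**Definition 4.** Write $u\prec v$ if $u$ is good and $\theta_u<\theta_v$. For integers $f\ge1$ and $k\ge0$, call $u$ *$f$-low* if $\theta_u\le2^{-f}$, and *$k$-high* if $2^k\theta_u\notin\Gamma$.

The relation $\prec$ is transitive. Two probes decide it: by Lemma 2, $u\prec v$ holds exactly when $u$ is good and either $v$ is not good or $h(z_u)<h(z_v)$. An index that is not good is $0$-high. A $k$-high index is $k'$-high for every $k'\ge k$.

**Lemma 3.**

*(i) Let $u\prec v$. If $v$ is $f$-low, so is $u$; if $u$ is $k$-high, so is $v$. If instead $u\not\prec v$ and $v$ is $k$-high, then $u$ is $k$-high.*

*(ii) If $j\ge0$ and $u+j$ is $k$-high, then $u$ is $(k+j)$-high. If $u$ is $k$-high, then $p\le u+k$.*

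*(iii) If $j\ge1$ and $u\not\prec u+j$, then $u$ is $j$-high.*

*(iv) If $u\prec u+1$, then $u$ is $1$-low. If $u$ is $f$-low and $u-f\prec u$, then $u-f$ is $2f$-low.*

*(v) Let $u<p$. Then $u-f$ is $f$-low. If $u$ is $f$-low, $0\le j\le f$, and $u+j$ is good, then $u+j<p$.*

*Proof.* Part (i) follows from the definitions, because $\Gamma$ is an initial segment. Part (ii) follows from (2) and $\theta_u\le z_u/P$.

For (iii), if $2^j\theta_u\in\Gamma$, then $u$ is good and $\theta_{u+j}=2^j\theta_u>\theta_u$.

For (iv), if $\theta_u>1/2$, then $\theta_{u+1}=2\theta_u-1\le\theta_u$. In the second assertion, $u-f$ is $f$-low by (i), so $2^f\theta_{u-f}=\theta_u\le2^{-f}$.

For (v), $\theta_{u-f}=2^{-f}\theta_u$. Under the further assumptions, $z_{u+j}/P=2^j\theta_u=\theta_{u+j}\in\Gamma$. ∎

## Finding the Scale

References (i)–(v) in this section are to Lemma 3.

**Definition 5.** An *$(f,k)$-gauge* is a procedure which, given any index $u$, makes at most two probes and truthfully reports either "$u$ is $f$-low" or "$u$ is $k$-high".

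By (iii) and (iv), comparing $u$ with $u+1$ is a $(1,1)$-gauge. By (i), if an index $c$ is both $f$-low and $k$-high, then comparing $u$ with $c$ is an $(f,k)$-gauge.

**Lemma 4.** *Suppose that an $(f,3f)$-gauge, an integer $m\ge0$, and indices $u,e$ are given, with $u<p$ and $e-u\le3\cdot2^mf$. With $O(m+1)$ probes one can either establish that $e<p$ or find a $3f$-high index $y\le e$.*

*Proof.* If $e$ is not good, or the gauge reports it high, take $y=e$. Otherwise $e$ is good and $f$-low. Probe the indices
$$e_j=e-(2^j-1)f,\qquad 0\le j\le m+2.$$
If $e_{j+1}\prec e_j$ for every $j\le m+1$, then $e_j$ is $2^jf$-low by (iv). Since $e_{m+2}\le u<p$, part (v) gives $e<p$.

Otherwise $e_{j+1}\not\prec e_j$ for some $j$. By transitivity, a pair that violates $\prec$ has a half that also violates it. After $j$ bisections we obtain $y\le e$ with $y\not\prec y+f$. This $y$ is $f$-high by (iii). ∎

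Using Lemma 4 at every step of a binary search would give a bound quadratic in $m$. We avoid this by constructing stronger gauges. The construction is arranged so that a verification which fails late yields a better gauge, and this pays for the discarded work. Checking and rewinding at dyadic scales is familiar from interactive coding (Schulman, 1992).

**Lemma 5.** *Suppose that an $(f,3f)$-gauge and indices $u<p\le e$ are given, with $e-u\le3\cdot2^mf$. Let $2\le i\le m$ and $\lambda=2^if$. Then a $(\lambda,3\lambda)$-gauge can be constructed with $O(m\log^2m)$ probes.*

*Proof.* We maintain a *current* $(2^af,\lambda)$-gauge with $0\le a<i$. Initially $a=0$, which is possible because $3f\le\lambda$. The integer $a$ will never decrease.

A *post of rank $j$*, where $0\le j\le i$, is an index $g$ together with a companion index $c$ such that
$$g\prec c,\qquad c\text{ is }2^jf\text{-low},\qquad g+\lambda-2^jf<c\le g+\lambda .$$
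By (i), $g$ is then $2^jf$-low. We use two operations, each costing $O(1)$ probes.

*Testing an index $g$.* Apply the current gauge to $g+\lambda$, and compare $g$ with $g+\lambda$. If the report is "low" and $g\prec g+\lambda$, then $g$ is a post of rank $a$ with companion $g+\lambda$. Otherwise $g$ is $2\lambda$-high, by (ii) or (iii).

*Raising a post of rank $j<i$.* Put $c'=c-2^jf$, so that $c'>g+\lambda-2^{j+1}f\ge g$. If $g\prec c'\prec c$, then by (iv) the post has rank $j+1$ with companion $c'$.

Otherwise the raise *fails*. By (iii), either $g$ is $(c'-g)$-high or $c'$ is $(c-c')$-high. In both cases $g$ is $\lambda$-high, using (ii). Since $g\prec c$, the index $c$ is also $\lambda$-high. Thus $c$ provides a $(2^jf,\lambda)$-gauge. If $j>a$, we adopt it as the current gauge.

A *frame* is a pair $(g,y)$ in which $y$ is $2\lambda$-high and $y-g=2^d\lambda$ for an integer $d\ge0$. We define procedures $S_k$ with the following property.

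> Given a frame $(g,y)$ with $d\ge2^k$, the procedure $S_k$ returns a frame $(g',y')$ with $d$ reduced by $2^k$. Either $g'=g$, or $g'$ is a post of rank at least $\min(i,a+2^k)$, where $a$ has its value at the time of the call.

The procedure $S_0$ tests the midpoint $w$ of the frame. If $w$ is a post, it is raised once. If both operations succeed, $S_0$ returns $(w,y)$. Otherwise $w$ is $2\lambda$-high, and $S_0$ returns $(g,w)$.

For $k\ge1$, the procedure $S_k$ works in *rounds*. Let $a_0$ be the value of $a$ at the start of a round.

1. Apply $S_{k-1}$ to $(g,y)$, and apply $S_{k-1}$ again to the result, obtaining $(g',y')$.
2. If $g'=g$, return $(g',y')$.
3. Otherwise $g'$ is a post of rank at least $\min(i,a_0+2^{k-1})$. Raise it until its rank is at least $\min(i,a_0+2^k)$. This takes at most $2^{k-1}$ raises.
4. If no raise fails, return $(g',y')$. At the first failure, begin a new round from the original frame $(g,y)$, keeping the current gauge.

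Any frame returned has the stated property. A failure in step 3 occurs at a rank $j<i$, so $j\ge a_0+2^{k-1}$. Hence $a$ increases by at least $2^{k-1}$ during every failed round of $S_k$. Since $a<i$, induction on $k$ shows that every call terminates.

To start, obtain a $3f$-high index $y\le e$ from Lemma 4. Let $D=2^\mu$ be the least power of two with $D\ge m+2$, and put $g_0=y-2^D\lambda$. Then $g_0+\lambda\le u<p$, so $g_0$ is $\lambda$-low by (v).

Apply $S_\mu$ to $(g_0,y)$. It returns a frame $(g,g+\lambda)$ in which $g=g_0$ or $g$ is a post of rank $i$. In either case $g$ is $\lambda$-low. By (ii) it is also $3\lambda$-high, so it provides the required gauge.

It remains to count probes. Let $R_k$ be the total number of rounds of $S_k$, counting a call of $S_0$ as one round. For fixed $k$ these rounds are disjoint in time. Since $a<i\le D$, at most $D/2^{k-1}$ of them fail during the entire computation. Each call has exactly one successful round. Therefore
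$$R_\mu\le3,\qquad R_k\le2R_{k+1}+D/2^{k-1}\quad(0\le k<\mu),$$
and so $2^kR_k\le(2\mu+3)D$. Apart from its recursive calls, a round of $S_k$ uses $O(2^k)$ probes. Summing over $k$ gives $O(D\mu^2)=O(m\log^2m)$. ∎

**Lemma 6.** *Suppose that an $(f,3f)$-gauge and indices $u<p\le e$ are given, with $e-u\le3\cdot2^mf$ and $m\ge0$. With $O((m+1)\log^3(m+2))$ probes one can find $u'$ such that $u'<p\le u'+3f$.*

*Proof.* First let $m\le3$. Apply the gauge to $u$. If it reports "high", then $p\le u+3f$. If it reports "low", probe $u+f$. If this index is not good, then $p\le u+f$. If it is good, then $u+f<p$ by (v), and we repeat with $u+f$ in place of $u$. There are at most $24$ repetitions.

For $m\ge4$, put $i=\lfloor m/2\rfloor$ and $\lambda=2^if$. Construct a $(\lambda,3\lambda)$-gauge by Lemma 5. A recursive call with this gauge and parameter $m-i$ reduces the uncertainty about $p$ to $3\lambda$. A second call, with the original gauge and parameter $i$, reduces it to $3f$. The number of probes satisfies
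$$T(m)\le T(\lceil m/2\rceil)+T(\lfloor m/2\rfloor)+O(m\log^2m),$$
which gives the bound. ∎

**Scale Theorem.** *Let $h\in H(P)$ increase strictly on $[-\eta,0]$, and let $\sigma$ be its least nonnegative maximizer. Knowing only $\eta$, one can find a number $X$ such that*
$$X=0\ \text{ and }\ \sigma<2\eta,\qquad\text{or}\qquad \eta\le X<\sigma<2X+\eta .$$
*This takes $O(\Lambda\log^3\Lambda)$ evaluations, where $\Lambda=\Lambda(P/\eta)$.*

*Proof.* If $\eta$ is not good, take $X=0$. Otherwise apply Lemma 4 with $f=1$, $u=0$, and $e=2^m$ for $m=1,2,4,\dots$, until it returns a $3$-high index. This happens at the latest when $e\ge p$. At that moment $p\le e+3$ and $e\le\max(2,p^2)$. So $m=O(\log(p+1))$, and $O(m)$ probes have been used.

Lemma 6, applied to $0<p\le e+3$, now leaves three possible values of $p$. A bounded number of probes decides among them. Indeed, if $u<p$, then by (iv) and (v) we have $u+1<p$ exactly when $u\prec u+1$ and $u+1$ is good.

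Take $X=z_{p-1}$ and use (3). The bound on the cost follows from $p<1+\log_2(P/\eta)$. ∎

## Search with No Upper Bound on the Period

We use Kiefer's (1953) result in the following form. If a function strictly increases and then strictly decreases on an interval of length $\ell<tF_{n+1}$, where $n\ge2$, then $n$ evaluations confine its maximizer to an interval of length $t$.

**Given:** $t$, with $P\ge t$.

**B0.** Put $\eta=t/4$ and evaluate $h$ at $0,\eta,\dots,6\eta$. If an interior value is at least as large as both of its neighbors, output the interval between those neighbors and stop.

**B1.** Find four consecutive values that are strictly monotone. Using Lemma 1(b), translate and, if necessary, reflect the variable so that $h$ strictly increases on $[-\eta,0]$.

**B2.** Find $X$ by the Scale Theorem. If $X=0$, output $[0,2\eta]$ and stop.

**B3.** Apply Kiefer's search on $[X,2X+\eta]$ to
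$$\tilde h(x)=\begin{cases}h(x),&h(x)\ge h(X),\\ h(X)-(x-X),&h(x)<h(X).\end{cases}$$

Outputs are expressed in the original variable.

**Theorem 2.** *For every $P\ge t$ and $h\in H(P)$, Algorithm B locates a maximizer with at most*
$$\log_\varphi(P/t)+O(\Lambda\log^3\Lambda)$$
*evaluations, where $\Lambda=\Lambda(P/t)$.*

*Proof.* An output in B0 is correct by Lemma 1(a). Suppose that there is none, and let $d_1,\dots,d_6$ be the successive differences of the seven values. Then $d_j\ge0$ implies $d_{j+1}>0$. So either $d_1,d_2,d_3<0$ or $d_4,d_5,d_6>0$, and B1 can be carried out. An output in B2 is correct by the Scale Theorem.

The interval in B3 contains $\sigma$ and has length $X+\eta<P$. The function $h$ increases on $[X,\sigma]$, decreases on $[\sigma,r]$, and is less than $h(X)$ on $[r,X+P)$. Hence $\tilde h$ strictly increases up to $\sigma$ and strictly decreases afterwards. Step B3 costs at most $\log_\varphi(P/t)+O(1)$ evaluations, and the Scale Theorem bounds the rest. ∎

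## Joint Search for a Maximizer and the Period

When $P$ is known, one maximizer determines all the others. To recover this information when $P$ is unknown, we also ask for an interval of length at most $\tau$ containing $P$. The maximizer $k$ periods away is then confined to an interval of length $t+|k|\tau$.

**Given:** $t$ and $\tau$, with $0<\tau\le t\le P$.

**C0.** Put $\eta=t/8$. Run Algorithm B with $\eta$ in place of $t$, obtaining an interval $[b-\eta,b]$ that contains a maximizer $s$.

**C1.** Evaluate $h$ at $b,\ b+\eta,\ b+2\eta,\ b+3\eta$. If these values strictly decrease, apply the Scale Theorem to $x\mapsto-h(b+2\eta+x)$ and record the interval $[b+\eta,\,b+2\eta+X]$. Do the mirror image of this to the left of $b-\eta$.

**C2.** Let $3w$ be the length of a longest recorded interval. Translate and, if necessary, reflect the variable so that this interval is $[-w,2w]$ and $h$ increases on it.

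**C3.** Find the first $U$ among $2w,3w,\dots$ for which $h(0)<h(U)<h(U+w)$ and $h(U)\le h(w)$. Put $\Delta=w$.

**C4.** Put $L'=\max(3,\ln(w/\tau))$ and $K=4+\lceil L'/\ln^2L'\rceil$. Evaluate $h$ at $jw/K$ for $0\le j\le K$.

**C5.** While $\Delta>\tau$, put $m=\lfloor w/\Delta\rfloor$, evaluate $h(mU)$, and find $0\le j<K$ with
$$h(jw/K)\le h(mU)\le h((j+1)w/K).$$
Then set $\Delta\leftarrow w/(Km)$ and, with this new $\Delta$, set $U\leftarrow U-j\Delta$.

**C6.** Output the interval from C0 and the interval $[U-\Delta,U]$.

Magnifying an error by taking a large multiple, as in C5, is the device used in phase estimation (Kitaev, 1995). Here the stored values from C4 allow each evaluation to reduce the uncertainty by a factor of at least $K/2$.

**Theorem 3.** *Let $0<\tau\le t\le P$ and $h\in H(P)$. Algorithm C locates a maximizer and confines $P$ to an interval of length at most $\tau$. If $L=\ln(P/\tau)\ge16$, the number of evaluations is at most*
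$$\log_\varphi\frac Pt+\frac L{\ln L}+O\!\left(\frac{L\ln\ln L}{\ln^2L}\right).$$

*Proof.* Let $\ell$ be the length of the decreasing branch that starts at $s$. If $\ell\ge4\eta$, the four values in C1 strictly decrease. Whenever they do, Lemma 1(b) shows that $h$ decreases on $[b+\eta,b+2\eta]$. This interval lies in $[s,s+P]$, and hence in that branch. By the Scale Theorem the recorded interval also lies in the branch, and
$$\ell\le3\eta+(2X+2\eta)\le5(X+\eta).$$
The same holds on the left. One of the two branches has length at least $P/2\ge4\eta$. So an interval is recorded, and $P/30\le w<P/3$.

Apply Lemma 2 with $w$ in place of $\eta$, noting that now $\sigma\ge2w$. The test in C3 holds exactly when $\rho(U)\le w$. Thus C3 stops at the first multiple of $w$ exceeding $P$, after $O(1)$ evaluations. Then $P\in[U-\Delta,U]$ and $\Delta\le w$.

Step C5 preserves these two properties. Indeed, $x=m(U-P)$ lies in $[0,w]$ and $h(x)=h(mU)$. Hence the required $j$ exists, and $jw/K\le x\le(j+1)w/K$. This is precisely the updated interval for $P$. Since $m\ge w/(2\Delta)$, each repetition multiplies $\Delta$ by at most $2/K$.

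As $L'=L+O(1)$, steps C4 and C5 cost at most
$$K+2+\frac{L'}{\ln(K/2)}=\frac L{\ln L}+O\!\left(\frac{L\ln\ln L}{\ln^2L}\right).$$
Since $\ln(P/t)\le L$, the earlier steps cost at most $\log_\varphi(P/t)+O(\ln L\,(\ln\ln L)^3)$. ∎

## Lower Bounds

All lower bounds will hold even if $h$ is promised to be continuous. We begin with a form of the Fibonacci argument of Kiefer and Veroy that can be run for many periods at once.

**Definition 6.** Finitely many points of the circle $\mathbb R/P\mathbb Z$, carrying distinct values, form *admissible data* if the values increase from the lowest to the highest along both routes around the circle. The point with the highest value is the *best point*.

A *free arc of type 1* is an open arc between the best point and a neighboring data point. If there is only one data point, it is the rest of the circle. A *free arc of type 2* is an open arc whose endpoints are data points and which contains the best point and no other data point.

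Any point of a free arc $J$, other than a data point, can be made the maximizer of a continuous function in $H(P)$ that fits the data. To do so, give it a new highest value and interpolate linearly. Consequently a correct strategy can stop only if $|J|\le t$.

An adversary can answer an evaluation at a new point $x$ of the circle as follows, keeping the data admissible.

- If $x\notin J$, give an unused value strictly between the values at the two neighbors of $x$. The arc $J$ remains free and keeps its type.
- If $x\in J$ and $J$ has type 1, answer *up*, that is, give a new highest value. Then $J$ has type 2.
- If $x\in J$ and $J$ has type 2, the best point divides $J$ into arcs $J'\ni x$ and $J''$. The answer *up* makes $J'$ free of type 2. The answer *down*, a value between the two highest values, leaves $J''$ free of type 1.

A repeated point of the circle receives its old value.

**Lemma 7.** *Let admissible data have a free arc $J$ of type $\kappa$. Suppose that a strategy locates a maximizer with at most $j$ further evaluations for every continuous $h\in H(P)$ that fits the data. Then $|J|\le tF_{j+\kappa}$, and the inequality is strict if $j+\kappa\ge3$.*

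*Proof.* We use induction on $j$. If the strategy stops at once, then $|J|\le t$. If its next point is repeated or lies outside $J$, then $|J|\le tF_{j+\kappa-1}$. Both conclusions follow in these cases. If the point lies in an arc of type 1, the answer *up* leaves $J$ and $j+\kappa$ unchanged, and the induction hypothesis applies.

For a new point in an arc of type 2, the two answers give $|J'|\le tF_{j+1}$ and $|J''|\le tF_j$. If $j\ge2$, the first inequality is strict. If $j=1$, the second is strict, because after *down* the arc $J''$ lies in a longer free arc of type 2, which must have length at most $t$. Adding the two inequalities completes the proof. ∎

The next bound uses repeated Diophantine approximation with doubly exponential parameters. A similar device occurs in bounds for lattice polytopes (Hensley, 1983; Lagarias and Ziegler, 1991).

**Theorem 4.** *Let $M\ge256$. Suppose that a strategy locates a maximizer of every continuous $h\in H(P)$ with $\sqrt M\le P/t\le M$. Then for some such $P$ and $h$ it makes at least*
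$$\log_\varphi(P/t)+\log_2\log_2M-5$$
*evaluations.*

*Proof.* Put $k=\lfloor\log_2\log_2M\rfloor-2\ge1$ and $q_j=4^{2^{k-j}}$ for $1\le j\le k$. Then
$$\prod_{i>j}q_i=q_j/4,\qquad\prod_{i=1}^kq_i\le\sqrt M.$$
Start with $P_0=Mt$. When the strategy asks for its $j$th value, at $x_j$, Dirichlet's approximation theorem gives an integer $1\le m_j\le q_j$ such that $m_jx_j/P_{j-1}$ is within $1/q_j$ of an integer. Put $P_j=P_{j-1}/m_j$. There is then a number $y_j$ with
$$x_j\equiv y_j\pmod{P_j},\qquad|y_j|\le P_j/q_j.$$
Answer with the value $y_j$. Continue for $k$ steps, taking the remaining $m_j$ equal to $1$ if the strategy stops early.

Let $P=P_k$, so that $\sqrt M\le P/t\le M$. Each ratio $P_j/P$ is an integer not exceeding $q_j/4$. Hence $x_j\equiv y_j\pmod P$ and $|y_j|\le P/4$. Modulo $P$, the answers are therefore values of the identity function on $[-P/4,P/4]$.

These data are admissible and have a free arc of type 1 of length at least $P/2>t$. In particular, the strategy cannot have stopped. By Lemma 7 and the inequality $F_{j+1}\le\varphi^j$, some continuous function fitting the data requires at least $\log_\varphi(P/(2t))$ further evaluations. Adding $k$ gives the result. ∎

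For the joint problem we must show that evaluations cannot serve both purposes efficiently.

**Theorem 5.** *Let $0<\tau\le t\le Q$ and $L=\ln(Q/\tau)\ge16$. Suppose that, for every $P\in[Q,2Q]$ and every continuous $h\in H(P)$, a strategy locates a maximizer and confines $P$ to an interval of length $\tau$, using at most $N$ evaluations. Then*
$$N\ge\log_\varphi\frac Qt+\frac L{\ln L}-O\!\left(\frac{L\ln\ln L}{\ln^2L}\right).$$

*Proof.* Put $G=\log_\varphi(Q/t)$, so that $G\le L/\ln\varphi$. We may assume that $N\le4L$, since otherwise the bound holds. We may also assume that no real point is evaluated twice. Define $\alpha>1$ by $\varphi^\alpha=L\ln L$.

The adversary gives distinct values and maintains a set $C\subset[Q,2Q]$ of periods. For each $P\in C$, the data reduced modulo $P$ are admissible and have a chosen free arc $J_P$. All these arcs have the same type. Put
$$W(P)=\begin{cases}|J_P|&\text{for type 1},\\ |J_P|/\varphi&\text{for type 2},\end{cases}\qquad\Phi=\int_CW(P)^\alpha\,dP .$$
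The cyclic order of the evaluated points changes at only finitely many $P\in[Q,2Q]$. Hence all sets below are finite unions of intervals, and $W$ is piecewise linear. After the first evaluation, $C=[Q,2Q]$ and $\Phi\ge Q^{\alpha+1}$.

Let $x$ be the next point. Discard the finitely many periods for which $x$ is congruent to an earlier point. Let $C_0$ consist of the remaining periods for which $x\in J_P$.

For every other period, some answer preserves admissibility and $J_P$. Only the position of that answer among the earlier values matters; choose the highest suitable position. This divides these periods into at most $N$ classes. On each class a single answer leaves $W$ unchanged.

We claim that on $C_0$ a single answer retains at least the fraction $\varphi^{-\alpha}$ of the integral. For type 1, the answer *up* divides $W$ by $\varphi$. For type 2, the two answers give the weights $W_{\rm up}=|J_P'|/\varphi$ and $W_{\rm down}=|J_P''|$. Thus
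$$\varphi^{-1}W_{\rm up}+\varphi^{-2}W_{\rm down}=W/\varphi .$$
Since $\varphi^{-1}+\varphi^{-2}=1$, convexity gives
$$\varphi^{-1}W_{\rm up}^\alpha+\varphi^{-2}W_{\rm down}^\alpha\ge\varphi^{-\alpha}W^\alpha .$$
Integrating over $C_0$ proves the claim. The numerical answers *up* and *down* do not depend on $P$, or on which side of the best point $x$ falls.

The adversary keeps the class, and gives the answer, that make the new integral $\Phi'$ largest. The surviving arcs again have a common type, and
$$\Phi\le(\varphi^\alpha+N)\,\Phi'.$$

When the strategy stops, $W\le t$ on $C$, and $C$ lies in an interval of length $\tau$. Therefore
$$t^\alpha\tau\ge Q^{\alpha+1}(\varphi^\alpha+N)^{-N}.$$
Put $A=\alpha\ln\varphi=\ln L+\ln\ln L$. Since $\ln(\varphi^\alpha+N)\le A+4/\ln L$, taking logarithms gives
$$N\ge\frac{AG+L}{A+4/\ln L}=G+\frac{L-4G/\ln L}{A+4/\ln L}.$$
The theorem follows because $G=O(L)$. ∎

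## Three Related Problems

**Main Theorem.** *Consider deterministic strategies that use exact evaluations to locate a maximizer of a periodic bimodal function in an interval of length $t$.*

**Problem 1** *(only $P\le B$ is known). For $n\ge3$, a strategy with at most $n$ evaluations exists if and only if $B<tF_n$. Thus, for $B>t$, the least number of evaluations is the $N$ for which $F_{N-1}\le B/t<F_N$. For fixed $n\ge3$, we have $\inf t=B/F_n$ and $\sup B=tF_n$. The answers are the same if $P=B$ is known.*

**Problem 2** *(only $P\ge t$ is known). Let $E(M)$ be the supremum, over functions with $t\le P\le Mt$, of a strategy's number of evaluations minus $\log_\varphi(P/t)$. For $M\ge256$, every strategy satisfies*
$$E(M)\ge\log_2\log_2M-5 .$$
*A single strategy, independent of $M$, satisfies*
$$E(M)=O\bigl(\log\log M\,(\log\log\log M)^3\bigr).$$

**Problem 3** *(only $P\ge t$ is known, and $P$ is wanted to within $\tau\le t$). As $L=\ln(Q/\tau)\to\infty$ with $Q\ge t$, the least worst-case number of evaluations over periods in $[Q,2Q]$ is*
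$$\log_\varphi\frac Qt+\frac L{\ln L}+O\!\left(\frac{L\ln\ln L}{\ln^2L}\right).$$
*It is achieved, to this accuracy, by a strategy that does not know $Q$.*

*Proof.* In Problem 1, sufficiency is Theorem 1. For necessity we may assume $B>t$. Take $P=B$. After the first evaluation there is a free arc of type 1 and length $B$, and Lemma 7 with $j=n-1$ gives $B<tF_n$. The same lemma shows that two evaluations do not suffice. Problem 2 follows from Theorems 2 and 4. Problem 3 follows from Theorems 3 and 5. ∎

*Comment 1.* Veroy's statement includes the endpoint $P=tF_n$, which the proof of his Theorem 4 reaches as a limit. Lemma 7 shows that for $n\ge3$ the endpoint itself is not attained, even when the period is known.

*Comment 2.* In Problem 2 the bounds show that the optimal excess is $(\log\log M)^{1+o(1)}$. They differ by a factor of order $(\log\log\log M)^3$, and we do not know whether this factor can be removed.
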